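\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsthm, amsmath}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}_{d-1}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\P}{\mathbf{P}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{A short proof of the comparison theorem for containment probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Take two diffusions with continuous drifts and unit isotropic noise,
  both started at the origin. Suppose that, on each centered sphere of
  radius at most $K$, the weakest inward pull of the first is at least
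  the strongest inward pull of the second. A theorem of Pham, Mallein
  and Slotine states that, when the two share their radial noise, the
  first has the smaller norm until the second reaches radius~$K$. We
  give a short proof, which is the same in every dimension and applies
  to every solution of the coupled equations. The idea is to replace the
  norm by an explicit mean exit time function. This function is $C^2$ at
  the origin and separates the two drifts by a constant, so that It\^o's
  formula and dominated convergence suffice to conclude. We also
  construct the coupling and recover the application to contracting
  systems.
\end{abstract}

\section{Introduction}

Let $X$ be a diffusion in $\R^d$ governed by the Stochastic Differential
Equation (SDE)
\[
  dX_t = f(X_t)\,dt + dW_t,
\]
where $f$ is continuous and $W$ is a standard Brownian motion. Its
\emph{containment probability}, for a radius $R$ and a horizon $T$, is
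\[
  \P\Big(\sup_{t\leq T}\|X_t\|\leq R\Big).
\]

This quantity is rarely explicit, so one would like to bound it by that
of a reference diffusion $Y$, such as an Ornstein--Uhlenbeck process.
Pham, Mallein and Slotine~\cite{pms} observed that comparing the inward
pulls point by point is not enough. Their Comparison Theorem assumes
instead that the pull on $X$ at any point is at least the pull on $Y$ at
any point \emph{of the same norm}. It concludes that
$\|X_t\|\leq\|Y_t\|$ for processes started at the origin and coupled
through their radial noise, as long as $Y$ stays inside the ball where
the assumption holds.

A proof has to overcome two obstacles. The norm is singular at the
origin. Moreover, the assumption says nothing about the two drifts when
$\|X_t\|\neq\|Y_t\|$, and no Lipschitz bound is available to bridge the
gap.

We remove both obstacles with one change of variable. We write down a
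$C^2$ function $H$, increasing with the norm, such that the drift of
$H(X_t)$ is at most $1$ and that of $H(Y_t)$ is at least $1$,
\emph{wherever the two processes are in the ball}. The difference
$H(X_t)-H(Y_t)$ then has nonpositive drift, and its noise vanishes at
zero fast enough that it cannot become positive. The proof needs no local
times, excursions, approximation of the drifts, Gronwall inequality or
uniqueness theorem.

Section~\ref{sec:context} reviews earlier arguments and fixes the
coupling. The theorem is proved in Section~\ref{sec:main} and applied to
contracting systems in Section~\ref{sec:contraction}.
Section~\ref{sec:conclusion} contains closing comments.

\section{Theoretical context}
\label{sec:context}

\subsection{Existing comparison arguments}

The statement and the coupling are due to~\cite{pms}; we refer throughout
to the version of October 2019. In dimension~$1$, the argument there
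first treats drifts that agree near $0$, by induction over the excursions
of $Y$ and the It\^o--Tanaka formula. It then approximates general drifts
and passes to a limit in law. The case $d\geq2$ is sketched. The first
step uses the drift inequality at times when $|X_t|\neq|Y_t|$, which the
assumption alone does not justify: this is the second obstacle above.

The closest classical result is the comparison theorem of Ikeda and
Watanabe~\cite{iw}, which refines one of Yamada~\cite{yamada} and which
they also apply to one-dimensional projections of diffusions. One can
avoid local times by applying it to squared norms, as Geng and
Markowsky~\cite[Section~4]{gm} do for Brownian motion with constant
drift. If a function $b$ separates the two radial drifts, the comparison
equation is
\begin{equation}
  \label{eq:square}
  dU_t=\big(d+2\sqrt{U_t}\,b(\sqrt{U_t})\big)\,dt+2\sqrt{U_t}\,d\beta_t,
\end{equation}
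with $\beta$ a real Brownian motion. Since the drift inequality is not
strict, the theorem requires pathwise uniqueness for~\eqref{eq:square}.
This is standard when the drift of~\eqref{eq:square} is Lipschitz, as in
the Ornstein--Uhlenbeck case, but it needs a separate argument when $b$
is only continuous. A usual method, due to Le~Gall~\cite{legall}, is to
prove uniqueness in law and then to show with local times that the
maximum of two solutions is a solution; see~\cite{ap} for equations that
are singular at $0$. Our proof skips this stage and never introduces a
solution of~\eqref{eq:square}.

The ingredients we use are classical. Removing a drift by a change of
variable is the idea of the scale function and of Zvonkin's
transformation~\cite{zvonkin}. Trutnau~\cite{trutnau} uses increasing
functions that need not be harmonic, together with local times and
Gronwall's inequality, to prove uniqueness for skew-reflected squared
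Bessel processes. Lemma~\ref{lem:sign} is a form of the smoothing
argument of Yamada and Watanabe~\cite{yw}, and
Proposition~\ref{prop:coupling} uses their gluing construction. Our
contribution is the observation that the mean exit time function reduces
the whole theorem to that lemma.

\subsection{The noise must not vanish at the origin}
\label{sec:origin}

Fix a Borel family of orthogonal matrices $(R_x)_{x\in\R^d}$ such that
$R_x x=\|x\|e_1$ and $R_0=\mathrm{Id}$. The coupled equations are
\begin{equation}
  \label{eq:sde}
  dX_t=f(X_t)\,dt+R_{X_t}^{-1}dB_t,\qquad
  dY_t=g(Y_t)\,dt+R_{Y_t}^{-1}dB_t.
\end{equation}
A solution is a continuous pair $(X,Y)$ adapted to a filtration,
satisfying the usual conditions, for which $B$ is a $d$-dimensional
Brownian motion. Explosion is allowed, the norm being $+\infty$
afterwards.

For $d=1$, we have $R_x=\sgn(x)$ with the convention $\sgn(0)=1$.
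Reference~\cite{pms} sets $\sgn(0)=0$, which admits additional solutions
that rest at the origin. These must be excluded: if $f=g=0$, $X$ is a
Brownian motion and $B=\int\sgn(X)\,dX$, then $Y\equiv0$ would violate
the theorem. They are excluded implicitly in~\cite{pms}, where uniqueness
in law is asserted. For processes that spend zero Lebesgue time at $0$,
the two conventions give the same equations.

\section{Comparison Theorem in any dimension}
\label{sec:main}

\subsection{Statement and proof}

\begin{theorem}[Comparison Theorem]
  \label{thm:main}
  Let $d\geq1$ and $K>0$, and let $f,g:\R^d\to\R^d$ be continuous, with
  \begin{equation}
    \label{eq:dom}
    \forall r\in(0,K],\quad
    \sup_{\theta\in\Sph}f(r\theta)^\top\theta\leq
    \inf_{\theta\in\Sph}g(r\theta)^\top\theta.
  \end{equation}
  Let $(X,Y)$ be any solution of~\eqref{eq:sde} with
  $\|X_0\|\leq\|Y_0\|<K$. Then, almost surely, $\|X_t\|\leq\|Y_t\|$ for
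  all finite $t\leq S_K:=\inf\{t\geq0:\|Y_t\|>K\}$. Consequently, for all
  $R\in(0,K]$ and $T\geq0$,
  \begin{equation}
    \label{eq:cont}
    \P\Big(\sup_{t\leq T}\|X_t\|\leq R\Big)\geq
    \P\Big(\sup_{t\leq T}\|Y_t\|\leq R\Big).
  \end{equation}
\end{theorem}

This contains both Theorems~1 and~2 of~\cite{pms}. Indeed, their time
$T_K=\inf\{t>0:\|Y_t\|=K\}$ is at most $S_K$, and for $d=1$
condition~\eqref{eq:dom} reads
\[
  \max\big(f(r),-f(-r)\big)\leq\min\big(g(r),-g(-r)\big),
\]
which is their symmetric dominance assumption at the points $\pm r$.

To motivate the change of variable, think of a rotation-invariant
diffusion with outward drift $b(\|x\|)$ and generator $L$. Its scale
function solves $LH=0$ away from the origin, but has a corner or a pole
there. We solve $LH=1$ instead. Then $H(Ke_1)-H(x)$ is the mean time that
this diffusion takes to leave the ball of radius $K$ from $x$.

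\begin{lemma}
  \label{lem:H}
  Let $b:[0,\infty)\to\R$ be continuous. There is a $C^1$ function
  $p:[0,\infty)\to(0,\infty)$ such that, with $q(r):=rp(r)$, the function
  $H(x):=\int_0^{\|x\|}q(r)\,dr$ is $C^2$ on $\R^d$ and satisfies
  \begin{equation}
    \label{eq:H}
    \nabla H(x)=p(\|x\|)\,x,\qquad
    \tfrac12\Delta H(x)=1-b(\|x\|)\,q(\|x\|).
  \end{equation}
\end{lemma}

\begin{proof}
  Let $w(r):=r^{d-1}\exp\big(2\int_0^r b\big)$ and define
  \[
    p(r):=2\int_0^1 s^{d-1}\exp\Big(-2\int_{sr}^{r}b\Big)\,ds,
    \qquad\text{so that}\qquad
    w(r)q(r)=2\int_0^r w .
  \]
  The function $p$ is positive and $C^1$ on $[0,\infty)$, and
  $\nabla H(x)=p(\|x\|)x$. For $r=\|x\|>0$, the Hessian of $H$ is
  $p(r)\,\mathrm{Id}+p'(r)\,xx^\top/r$. As $x\to0$ it tends to
  $p(0)\,\mathrm{Id}$, which is the derivative of $\nabla H$ at $0$. Thus
  $H$ is $C^2$. Taking the trace, we get for $r>0$
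  \[
    \Delta H=q'+\frac{d-1}{r}\,q=\frac{(wq)'}{w}-2bq=2-2bq,
  \]
  and the identity extends to $x=0$ by continuity.
\end{proof}

\begin{lemma}
  \label{lem:sign}
  Let $dZ_t=a_t\,dt+v_t\,d\beta_t$ be a real It\^o process with $v$
  bounded. Suppose that $Z_0\leq0$, $a_t\leq0$ and $v_t^2\leq C|Z_t|$ for
  a constant $C$. Then, almost surely, $Z_t\leq0$ for all $t$.
\end{lemma}

\begin{proof}
  For $\epsilon>0$, the function
  $\phi_\epsilon(z):=z+\sqrt{z^2+\epsilon^2}$ is increasing and convex,
  with bounded derivative. Moreover $\phi_\epsilon(z)\geq2z^+$ and
  $\phi_\epsilon(Z_0)\leq\epsilon$. It\^o's formula therefore gives
  \[
    2\E(Z_t^+)\leq\E\phi_\epsilon(Z_t)\leq
    \epsilon+\frac C2\,\E\int_0^t
    \frac{\epsilon^2|Z_s|}{(Z_s^2+\epsilon^2)^{3/2}}\,ds.
  \]
  The integrand is at most $1$ and tends to $0$ as $\epsilon\to0$,
  whether or not $Z_s=0$. By dominated convergence $\E(Z_t^+)=0$ for each
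  $t$, and the claim follows because $Z$ is continuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  The function $b(r):=\max_{\theta\in\Sph}f(r\theta)^\top\theta$ is
  continuous on $[0,\infty)$. Let $p,q,H$ be given by Lemma~\ref{lem:H},
  and let $\tau:=S_K\wedge\inf\{t:\|X_t\|\geq K+1\}$. By the definition
  of $b$ and by~\eqref{eq:dom}, we have for $t<\tau$
  \begin{equation}
    \label{eq:sandwich}
    X_t^\top f(X_t)\leq\|X_t\|\,b(\|X_t\|),\qquad
    Y_t^\top g(Y_t)\geq\|Y_t\|\,b(\|Y_t\|).
  \end{equation}
  Set $\beta:=e_1^\top B$. Since $R_x$ is orthogonal and
  $x^\top R_x^{-1}=\|x\|e_1^\top$, It\^o's formula and~\eqref{eq:H} give
  \[
    dH(X_t)=\Big[1+p(\|X_t\|)\big(X_t^\top f(X_t)-\|X_t\|\,b(\|X_t\|)\big)\Big]dt
    +q(\|X_t\|)\,d\beta_t,
  \]
  and likewise for $Y$, with $g$ in place of $f$.
  By~\eqref{eq:sandwich}, the process
  $Z_t:=H(X_{t\wedge\tau})-H(Y_{t\wedge\tau})$ has nonpositive drift. Its
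  noise coefficient
  $v_t=\big(q(\|X_t\|)-q(\|Y_t\|)\big)\ind{t<\tau}$ is bounded.

  Let $C:=2\max_{[0,K+1]}|q'|$. As $q\geq0$, we have for
  $0\leq s\leq r\leq K+1$
  \[
    \big(q(r)-q(s)\big)^2\leq\big|q(r)^2-q(s)^2\big|
    =\Big|\int_s^r2qq'\Big|\leq C\int_s^r q,
  \]
  and hence $v_t^2\leq C|Z_t|$.

  Since $H$ is a strictly increasing function of the norm, $Z_0\leq0$,
  and Lemma~\ref{lem:sign} yields $\|X_t\|\leq\|Y_t\|\leq K$ for all
  finite $t\leq\tau$. In particular $X$ has not reached radius $K+1$ by
  time $\tau$, so $\tau=S_K$. Finally, if
  $\sup_{t\leq T}\|Y_t\|\leq R\leq K$, then $T\leq S_K$, and so
  $\sup_{t\leq T}\|X_t\|\leq R$. This proves~\eqref{eq:cont}.
\end{proof}

\begin{remark}
  \label{rem:adapted}
  The drifts enter the proof only through~\eqref{eq:sandwich}. The
  conclusions therefore remain true when $f(X_t)$ and $g(Y_t)$ are
  replaced by any continuous adapted processes that
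  satisfy~\eqref{eq:sandwich} for some deterministic continuous $b$.
\end{remark}

\subsection{Existence of the coupling}

Theorem~\ref{thm:main} takes a solution of~\eqref{eq:sde} as given. For
completeness, we show that two systems with additive noise can always be
put in this form.

\begin{proposition}
  \label{prop:coupling}
  Let $dX_t=F_t\,dt+dW_t$ and $dY_t=G_t\,dt+dW'_t$ hold for all $t\geq0$
  on two filtered spaces, where $W,W'$ are $d$-dimensional Brownian
  motions and $F,G$ are continuous and adapted. Then some filtered space
  carries a Brownian motion $B$ and adapted copies of $(X,F)$ and $(Y,G)$
  such that
  \[
    dX_t=F_t\,dt+R_{X_t}^{-1}dB_t,\qquad
    dY_t=G_t\,dt+R_{Y_t}^{-1}dB_t.
  \]
\end{proposition}

\begin{proof}
  By L\'evy's characterization, $B^X:=\int R_X\,dW$ and
  $B^Y:=\int R_Y\,dW'$ are Brownian motions. The two equations hold with
  $B^X$ and $B^Y$ respectively in place of $B$. Draw a Brownian path $B$.
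  Given $B$, draw $U=(X,F)$ and $V=(Y,G)$ independently, from their
  conditional laws given $B^X=B$ and $B^Y=B$.

  The increments of $B$ after time $t$ are independent of
  $(U,B)|_{[0,t]}$, so the conditional law of $U|_{[0,t]}$ given $B$
  depends only on $B|_{[0,t]}$. The same holds for $V$, and hence for
  $(U,V)$ by conditional independence. Thus these increments are
  independent of $(U,V,B)|_{[0,t]}$, and $B$ is a Brownian motion for the
  augmented filtration of $(U,V,B)$. Each equation is a property of the
  law of $(U,B)$ or of $(V,B)$, so both still hold.
\end{proof}

\begin{remark}
  Under~\eqref{eq:dom}, inequality~\eqref{eq:cont} therefore also holds
  for the uncoupled systems $dX_t=f(X_t)dt+dW_t$ and
  $dY_t=g(Y_t)dt+dW'_t$, with deterministic initial conditions such that
  $\|X_0\|\leq\|Y_0\|<K$. No growth condition is needed. Indeed, cut off
  $f$ and $g$ continuously outside the ball of radius $K+1$. By
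  Girsanov's theorem, the new equations have global weak solutions, and
  the laws up to the exit from that ball are unchanged.
\end{remark}

\section{Link with contraction theory}
\label{sec:contraction}

The application in~\cite[Section~4]{pms} concerns the difference of two
trajectories. Its drift is not a function of the difference alone, so we
use Remark~\ref{rem:adapted}. Let $f(t,x)$ be continuous, and suppose
that for some $\lambda>0$
\[
  \forall t,x,x',\quad
  (x'-x)^\top\big(f(t,x')-f(t,x)\big)\leq-\lambda\|x'-x\|^2 .
\]
For smooth $f$, this is contraction with rate $\lambda$ in the identity
metric~\cite{ls}. Let $X,X'$ be global solutions of
$dX_t=f(t,X_t)dt+\sigma dW_t$, with $\sigma>0$, driven by independent
Brownian motions and started at deterministic points at distance less
than $R$.

The process $D:=(X'-X)/(\sqrt2\sigma)$ has standard Brownian noise, and
its drift $F$ satisfies $D_t^\top F_t\leq-\lambda\|D_t\|^2$. Use
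Proposition~\ref{prop:coupling} to couple it with the Ornstein--Uhlenbeck
process $dY_t=-\lambda Y_t\,dt+dW'_t$, $Y_0=D_0$.
Then~\eqref{eq:sandwich} holds for $(D,Y)$ with $b(r)=-\lambda r$, and
taking $K=R/(\sqrt2\sigma)$ gives, for all $T\geq0$,
\[
  \P\Big(\sup_{t\leq T}\|X'_t-X_t\|\leq R\Big)\geq
  \P\Big(\sup_{t\leq T}\sqrt2\,\sigma\|Y_t\|\leq R\Big).
\]

\section{Conclusion}
\label{sec:conclusion}

Once distance to the origin is measured by a mean exit time, the
Comparison Theorem of~\cite{pms} becomes a statement about the sign of a
single real It\^o process. The origin and the dimension play no special
role, and continuity of the drifts is enough. The argument does rely on
the two systems having the same isotropic noise; we have not treated
anisotropic noise or general contraction metrics.

\end{document}
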